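\documentclass[11pt]{article}
\usepackage[margin=2.6cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\AAA}{\mathcal A}
\newcommand{\NN}{\mathcal N}
\newcommand{\RRR}{\mathcal R}
\newcommand{\RR}{\mathbb R}
\newcommand{\ee}{\varepsilon}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}

\title{Potentially Safe Sets of Pendulums with Non-Rigid Cable:\\
Recovery in Space under Axisymmetric Inputs\\ and a Sharp Force Threshold in the Plane}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper studies a load attached to an actuated support by a massless inextensible cable whose tension must remain nonnegative. The model is frictionless and the workspace unbounded. In space, we assume that the input set is compact, convex and axisymmetric, contains a horizontal disc centred at the origin, and cannot cancel gravity. We prove that there is a finite horizon such that every state from which the cable can be kept taut over this horizon can also be brought to rest with taut cable. For a cart driven in a horizontal plane by a force of bounded norm, with cable length $l$, the horizon $(2+\pi)\sqrt{2l/g}$ works for all masses and all positive force bounds. If cart and load are confined to a vertical plane, all potentially safe states can be brought to rest if, and only if, the force bound is at least a threshold, which we determine as a function of the two masses.
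\end{abstract}

\section{Introduction}

This paper is concerned with the motions that a suspended load can perform without its cable going slack. A crane, or an aerial vehicle carrying a load, loses control of the load when this happens. The tension depends on both the state and the input, so tautness is a \emph{mixed constraint}. The states from which some input keeps the cable taut for all time form the \emph{admissible set}, also called the viability kernel \cite{Aubin} or the \emph{potentially safe set} \cite{EL}.

Part of the boundary of this set, the \emph{barrier}, is described by the necessary conditions of De Don\'a, Esterhuizen and L\'evine \cite{DL,ELmixed}. Esterhuizen and L\'evine \cite{EL} applied them to the planar pendulum on a cart. Numerical integration gave a disconnected admissible set for one choice of masses and a connected one for another. They left the pendulum in three dimensions for future work. Their study leads to three questions.
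Can a potentially safe state be brought to rest, or may it be forced to whirl forever? How does the answer depend on the masses and the force? Is the admissible set determined in finite time, or can it have barrier trajectories that never end, and are therefore missed by backward integration from end points?

Existing methods do not answer these questions. With a rigid rod, arbitrarily small inputs suffice for swing-up \cite{AF}, in line with the controllability theorems for recurrent drifts \cite{Lobry,Bonnard}. These arguments follow free motions at every intermediate energy, and many of those motions make a cable slack. Flatness parameterises the motions of cranes and slung loads \cite{KLM,SLK}, but does not decide which transfers are compatible with an input bound. Taut cable controllers for tethered vehicles \cite{NNG,Nguyen} give sufficient conditions on the initial state. Finite determination is classical for output admissible sets of stable linear discrete-time systems \cite{GT}. In simple walking models, it has been found that avoiding failure usually allows a target to be reached as well \cite{ZWR}. We know of no exact result of either kind for cable systems.

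Our results concern frictionless point masses in an unbounded workspace. They are the following.
\begin{itemize}
\item In space, under the axisymmetry and size assumptions (A2.1)--(A2.3) on the input set, three sets coincide: the states that are safe over a fixed finite horizon, those that are safe forever, and those that can be brought to rest (Theorem~\ref{thm:main}). The equality includes boundary points. Any forward-safe state can then be steered to any backward-safe one, and all barrier trajectories end in bounded time.
\item For a cart moving in a horizontal plane under a force of bounded norm, the horizon is explicit and independent of the masses and the force bound. An arbitrarily weak motor can swing the load from rest to a vertical loop, and back, without slack.
\item For the planar system of \cite{EL}, with cart mass $M$ and load mass $m$, recovery of all admissible states is possible if, and only if, the force bound is at least a threshold $F^*$ (Theorem~\ref{thm:plane}). We give an exact criterion for every mass ratio. It yields $F^*\approx0.4006\,Mg$ as $m/M\to0$ and $F^*\sim g(mM^2/4)^{1/3}$ as $m/M\to\infty$.
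\end{itemize}

The main new ingredient is a comparison principle: at a given height and rate of climb above the support, additional angular momentum about the vertical never makes the rest of the ascent infeasible. Its proof is in the spirit of cooperative systems \cite{Smith}. We also use the mirror construction for reversible systems \cite{LR} and damping feedback \cite{JQ}. The planar arcs of free fall and of saturated force already appear in \cite{EL}. Here we integrate them explicitly and prove that they are optimal. No minimum principle is used.

The paper is organised in four further sections. Section~\ref{sec:general} proves the general theorem. Section~\ref{sec:cart} applies it to the pendulum on a cart and solves the planar problem. Section~\ref{sec:disc} interprets the results and Section~\ref{sec:concl} lists open questions. A compactness argument is deferred to Appendix~\ref{app}.

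\section{Admissible Sets of Axisymmetric Cable Systems}\label{sec:general}

\subsection{The Constrained System}

Let $q=(r,z)\in\RR^2\times\RR$ be the unit vector from the support to the load, the $z$-axis pointing upwards. The state is $x=(q,\dot q)\in TS^2$. We write $s\triangleq|r|$ and $k\triangleq|\dot q|^2$. Given $\rho\ge0$, consider
\begin{gather}
\ddot r=u_h-(1+\rho)\tau r,\qquad \ddot z=u_z-1-\tau z,\label{eq:dyn}\\
(1+\rho s^2)\,\tau=k-z+u\cdot q,\label{eq:tension}\\
\ddot X=\Pi u,\qquad X\in V.\label{eq:X}
\end{gather}
The input $u=(u_h,u_z)$ is measurable with values in $U\subset\RR^3$. The normalised tension $\tau$ is given by \eqref{eq:tension}, which follows from $q\cdot\ddot q=-k$. The variable $X$ represents the centre of mass and does not affect $x$. The space $V$ is $\{0\}$, the horizontal plane or $\RR^3$, and $\Pi$ is the orthogonal projection onto $V$. We assume:
\begin{description}
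\item[(A2.1)] $U$ is compact, convex, and invariant under all reflections in vertical planes through the origin, hence under rotations about the vertical.
\item[(A2.2)] $U$ contains the disc $D_a\triangleq\{|u_h|\le a,\ u_z=0\}$ for some $a>0$, and a neighbourhood of $0$ in $V$.
\item[(A2.3)] $\gamma\triangleq1-\max_{u\in U}u_z>0$.
\end{description}
These assumptions hold throughout Section~\ref{sec:general}.

A motion is \emph{taut} if $\tau\ge0$ almost everywhere, \emph{strictly taut} if $\tau$ has a positive lower bound, and \emph{free} if $u=0$. For $s>0$, let $w$ and $v$ be the outward radial and the azimuthal components of $u_h$, so that $u\cdot q=sw+zu_z$. Define
\[
L\triangleq r_1\dot r_2-r_2\dot r_1,\qquad
E\triangleq\tfrac12|\dot r|^2+(1+\rho)\left(\tfrac12\dot z^2+z\right),\qquad
P\triangleq\frac{2E-L^2}{1+\rho}.
\]
Using $r\cdot\dot r=s\dot s=-z\dot z$, one obtains
\begin{gather}
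s^2k=\dot z^2+L^2,\qquad \dot L=sv,\qquad \dot E=u_h\cdot\dot r+(1+\rho)u_z\dot z,\label{eq:id}\\
P=\dot z^2+2z+\frac{z^2k}{1+\rho}.\label{eq:P}
\end{gather}
Since $E\ge k/2-(1+\rho)$, the last identity in \eqref{eq:id} excludes finite escape times. Free motions conserve $L$, $E$ and $P$. We always have $P\ge2z$, and $P=\dot z^2$ on the \emph{equator} $z=0$.

Three elementary facts will be used repeatedly.
\begin{description}
\item[(F1)] Time reversal and reflections in vertical planes map taut motions to taut motions. If $\dot z(t_1)=0$, then $\dot q(t_1)$ is horizontal and orthogonal to $q(t_1)$. Some such reflection $S$ therefore fixes $q(t_1)$ and reverses $\dot q(t_1)$. The motion can then be continued by its \emph{mirror image} $q(t_1+t)=Sq(t_1-t)$, $u(t_1+t)=Su(t_1-t)$. This retraces the values of $z$, $L$ and $\tau$.
\item[(F2)] A taut motion satisfies $\ddot z\le-\gamma$ while $z\ge0$. In this hemisphere an ascent thus reaches $\dot z=0$, and a descent reaches the equator, within time $\sqrt{2/\gamma}$.
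\item[(F3)] If $z<0$, $\dot z=0$, and $u=0$ gives $\ddot z\le0$, then $P<0$. Indeed $\tau|z|\le1$ and $k\le(1+\rho)\tau$, so \eqref{eq:P} gives $P\le z$.
\end{description}

\subsection{Admissible and Recoverable Sets}

Let $x_*$ be the hanging rest state, $q=(0,0,-1)$ and $\dot q=0$. For $x=(q,\dot q)$ we write $\hat x\triangleq(q,-\dot q)$.

\begin{definition}
The set $\AAA_T$ consists of the initial states of taut motions defined on $[0,T]$. The \emph{admissible set} $\AAA$ consists of the initial states of taut motions defined on $[0,\infty)$. The \emph{recoverable set} $\NN$ consists of the states from which a taut motion reaches $x_*$ in finite time.
\end{definition}

Clearly $\NN\subset\AAA\subset\AAA_T$. We also need the set $\RRR$ of states that lie in $\{P<0\}$ or can be steered there by a strictly taut motion. By continuous dependence on the initial state, $\RRR$ is open.

\begin{proposition}\label{prop:terminal}
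\begin{enumerate}
\item[(i)] $\RRR\subset\NN$.
\item[(ii)] Every state with $L^2\ge1/2$ belongs to $\RRR$.
\item[(iii)] Any two values of $(X,\dot X)$ can be joined by a taut motion with $x=x_*$ at both ends.
\end{enumerate}
\end{proposition}

\begin{proof}
The linearisation at rest is $\ddot r=-(1+\rho)r+u_h$, $\ddot X=\Pi u$. It is controllable with inputs in the span of $D_a$ and $V$. By (A2.2), the system is therefore locally controllable at $(x_*,0,0)$ with small inputs and small excursions \cite[Chapter 6]{LM}. Along such motions $\tau$ is close to $1$.

(i) Let $P(0)<0$ and apply $u=(-\ee\dot r,0)$. Then
\begin{equation}\label{eq:damp}
\dot E=-\ee|\dot r|^2,\qquad (1+\rho)\dot P=-2\ee\left(|\dot r|^2-L^2\right)\le0,
\end{equation}
because $|L|\le s|\dot r|$. Thus $z\le P(0)/2$, and $k$ has a bound independent of $\ee$. For small $\ee$ we have $|u|\le\min(a,|P(0)|/4)$, so the input lies in $U$ and the motion is strictly taut. A solution with $\dot r\equiv0$ and $\tau>0$ has $r=0$. By LaSalle's principle $x\to x_*$, and local controllability completes the transfer.

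(ii) Apply $w=-\ee\dot s$, $v=u_z=0$. Then $L$ is constant and $\dot E=-\ee\dot s^2$. Hence $k$ is bounded and $s^2\ge L^2/k$ is bounded away from zero. Since $zs^2\le2/(3\sqrt3)$,
\[
k-z\ge\frac{1/2-zs^2}{s^2}>\frac1{10}.
\]
For small $\ee$ the input lies in $D_a$ and the motion is strictly taut. By LaSalle's principle its limit set consists of free motions with constant $s$, hence constant $z$. On these $\tau z=-1$, so $z<0$, and (F3) gives $P<0$. The motion thus enters $\{P<0\}$ in finite time.

(iii) Equation \eqref{eq:X} is invariant under $X\mapsto X+X_0+tX_1$. Local controllability therefore lets us change $\dot X$ by any vector of a fixed small ball of $V$, with $x=x_*$ at both ends. Once $\dot X=0$, it lets us translate $X$ in the same way. Finitely many steps lead to $(X,\dot X)=(0,0)$. Time reversal gives the transfer from $(0,0)$ to the target.
\end{proof}

The next lemma limits the time that an energetic motion can spend below the equator.

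\begin{lemma}\label{lem:sojourn}
Let $b\ge0$. Suppose that a taut motion with $u_z=0$ and $|u_h|\le b$ satisfies $z<0$ and $P\ge b/(1+\rho)$ on an open interval. Then this interval has length at most $\pi\sqrt2$.
\end{lemma}

\begin{proof}
Put $y=-z\in(0,1]$. We have $\ddot y=1-\tau y$ and, by \eqref{eq:tension}, $k\le(1+\rho)\tau+b$. Then \eqref{eq:P} gives
\[
P\le\dot y^2-y-y\ddot y+\frac b{1+\rho}.
\]
Hence $\dot y^2-y\ddot y\ge y$. In other words, $\eta=-\ln y\ge0$ satisfies $\ddot\eta\ge e^\eta$, and $\dot\eta$ changes sign at most once. On a subinterval starting at $t_0$ on which $\dot\eta\ge0$, integration gives $\dot\eta^2\ge2(e^{\eta-\eta(t_0)}-1)$. The length of this subinterval is at most
\[
\int_0^\infty\frac{d\xi}{\sqrt{2(e^\xi-1)}}=\frac\pi{\sqrt2}.
\]
The part where $\dot\eta\le0$ is bounded in the same way.
\end{proof}

In particular, a free motion starting with $z<0$ and $P=p>0$ reaches the equator with $\dot z=\sqrt p$. It is strictly taut until then.

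\subsection{Crossing the Upper Hemisphere}

\begin{proposition}[Comparison]\label{prop:comp}
Suppose that a taut motion starts at height $z_0\in[0,1)$ with $\dot z>0$ and lasts until $\dot z$ vanishes. Let $\tilde x$ be a state at height $z_0$ such that, initially,
\[
0<\dot{\tilde z}\le\dot z,\qquad \tilde k>k.
\]
Then some taut motion from $\tilde x$ also lasts until its vertical velocity vanishes.
\end{proposition}

\begin{proof}
Let $z_1$ be the height at which $\dot z$ first vanishes along the given motion. Use $z\in[z_0,z_1)$ as independent variable, and put $p=\dot z^2$ and $n=|L|$. Almost everywhere,
\[
p'=2(u_z-1-z\tau),\qquad n'\le\frac{s|v|}{\sqrt p},\qquad
(1+\rho s^2)\tau=\frac{p+n^2}{s^2}-z+sw+zu_z.
\]
By reflection we may assume $\tilde L\ge0$. From $\tilde x$, apply the input with components $(w,|v|,u_z)$, taken as the same functions of \emph{height}. It lies in $U$ by (A2.1). The pair $(\tilde p,\tilde n)$ solves the system above with equality in the second relation. This is a Carath\'eodory equation, locally Lipschitz on $\tilde p>0$. Let $[z_0,z_2)\subset[z_0,z_1)$ be its maximal interval of existence.

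Set
\[
B=p-\tilde p,\qquad D=\tilde p+\tilde n^2-p-n^2,\qquad c=\frac{2z}{s^2(1+\rho s^2)}\ge0.
\]
Then $B(z_0)\ge0$, $D(z_0)>0$ and $\tilde\tau-\tau=D/(s^2(1+\rho s^2))$. Consequently
\[
B'=cD,\qquad
D'\ge-cD+2s|v|\left(\frac{\tilde n}{\sqrt{\tilde p}}-\frac n{\sqrt p}\right).
\]
As long as $D>0$ we have $B\ge0$ and $\tilde n^2-n^2=B+D>0$. The bracket is then nonnegative, so $D'\ge-cD$ and $D$ cannot reach zero. Therefore $\tilde p\le p$ and $\tilde\tau>\tau\ge0$ on $[z_0,z_2)$.

The new motion is taut, so by (F2) it reaches height $z_2$ in finite time, and its state has a limit there. If $z_2<z_1$, maximality forces $\tilde p\to0$. If $z_2=z_1$, the same follows from $\tilde p\le p$.
\end{proof}

\begin{definition}
A pair $(p,n)$, with $p>0$ and $n\ge0$, is \emph{passable} if some taut motion leaves the equator with $\dot z=\sqrt p$ and $|L|=n$, and lasts until $\dot z$ vanishes.
\end{definition}

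By symmetry, the azimuth and the sign of $L$ are irrelevant. By (F1), such a motion can be continued to the equator, where it arrives with $\dot z=-\sqrt p$ and $|L|=n$. We put
\[
z_*\triangleq\frac a{\sqrt{1+a^2}},\qquad p_-\triangleq\frac{2(a+\rho z_*)}{1+\rho}.
\]

\begin{proposition}\label{prop:pass}
\begin{enumerate}
\item[(i)] Every pair with $p\le p_-$ is passable, by a strictly taut motion if $p<p_-$.
\item[(ii)] If $(p,n)$ is passable, every equatorial state with $\dot z^2=p$ and $|L|=n$ belongs to $\NN$. If $p<p_-$, it belongs to $\RRR$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Apply $w=a$, $v=u_z=0$. Both $L$ and $E-as$ are constant, so
\[
2z\le P=p+\frac{2a(s-1)}{1+\rho},\qquad\text{whence}\qquad (1+\rho)z-as\le\rho z_*.
\]
The left-hand side of the last inequality increases with $z\in[0,1]$ and equals $\rho z_*$ at $z_*$. Hence $z\le z_*$ during the ascent, and $(1+\rho s^2)\tau\ge as-z\ge0$. If $p<p_-$, the height stays bounded away from $z_*$, and $\tau$ away from zero. By (F2), $\dot z$ vanishes in finite time.

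(ii) We show that one passage below the equator can increase $n$ by a fixed amount without changing $p$. Start from $z=0$, $\dot z=-\sqrt p$ and, after a reflection, $0\le L<1/\sqrt2$. Apply
\begin{equation}\label{eq:spin}
w=\ee L|z|,\qquad v=\ee|\dot z|,\qquad u_z=0,\qquad \ee=\frac a{\sqrt{p+3}},
\end{equation}
until $L^2=1/2$ or $z=-d$, where $d=\sqrt{p/(1+p)}$. During the descent $\dot s=-|z\dot z|/s$, so
\[
(1+\rho)\dot P=2w\dot s+\frac{2vLz^2}s=0.
\]
Thus $P=p$ and $\dot z^2\le p+2$, which gives $|u|\le a$. Since $z^2/s^2\le p$ and $L^2\le1/2$, equations \eqref{eq:id} and \eqref{eq:P} give $p\le\dot z^2/s^2+p/2$. The rate of descent is therefore bounded away from zero. As $w\ge0$, the motion is strictly taut.

We have $\dot L=\ee s|\dot z|$. Unless $L^2$ reaches $1/2$, the manoeuvre thus increases $L$ by
\[
\Delta=\ee\int_0^d\sqrt{1-\zeta^2}\,d\zeta>0,
\]
which depends only on $p$ and $a$. By Lemma~\ref{lem:sojourn}, the subsequent free motion returns to the equator with the pair $(p,n+\Delta)$.

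On the equator $k=p+n^2$, so the new pair is passable by Proposition~\ref{prop:comp}. We may ascend, descend by (F1), and repeat. After finitely many swings $L^2\ge1/2$, and Proposition~\ref{prop:terminal} applies. If $p<p_-$, all the ascents may be taken from (i), and the whole motion is strictly taut.
\end{proof}

\subsection{Motions in the Lower Hemisphere}

\begin{proposition}\label{prop:lower}
\begin{enumerate}
\item[(i)] The set $\mathcal B\triangleq\{z\le0,\ P<p_-\}$ is contained in $\RRR$.
\item[(ii)] If $U=D_a$, a taut motion that stays in $\{z\le0\}$ for longer than $T_0=\pi\sqrt2$ meets $\mathcal B$.
\item[(iii)] In general there is a finite $T_0$ such that a taut motion that stays in $\{z\le0\}$ for longer than $T_0$ meets $\RRR$.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) Equatorial states with $\dot z\ne0$ are covered by Proposition~\ref{prop:pass}. If $z=\dot z=0$, apply $w=a$, $v=u_z=0$ briefly. This motion is strictly taut and has $\ddot z$ close to $-1$, so it leads to a state with $z<0$ and $P<p_-$.

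Now let $z<0$. If $P<0$ there is nothing to prove. If $P>0$, free motion leads to the equator with $0<p<p_-$. If $P=0$, then $k>0$ by \eqref{eq:P}, so $\dot r\ne0$. As $s<1$, we have $|\dot r|^2>L^2$. By \eqref{eq:damp}, a brief weak damping makes $P$ negative.

(ii) If $z=0$ at an interior time, then $\dot z=0$ and $P=0$ there. Otherwise $z<0$ on the open interval. A motion avoiding $\mathcal B$ then has $P\ge p_-\ge a/(1+\rho)$, and Lemma~\ref{lem:sojourn} applies with $b=a$.

(iii) See Appendix~\ref{app}.
\end{proof}

\subsection{The Recovery Theorem}

\begin{theorem}\label{thm:main}
Assume (A2.1) to (A2.3). There is a finite $T^*$ such that
\[
\AAA_{T^*}=\AAA=\NN.
\]
If $U=D_a$, one may take $T^*=(2+\pi)\sqrt2$, for all $a>0$ and $\rho\ge0$.

Moreover, if $x\in\AAA$ and $\hat y\in\AAA$, a taut motion leads from $x$ to $y$, with arbitrarily prescribed values of $(X,\dot X)$ at both ends. The states $y$ reachable from rest by taut motions are exactly those with $\hat y\in\AAA$.
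\end{theorem}

\begin{proof}
Let $T^*=T_0+2\sqrt{2/\gamma}$. For $U=D_a$ this is the stated value. Consider a taut motion on $[0,T^*]$. It suffices to show that it meets $\NN$.

Suppose first that $z(0)>0$ and $\dot z(0)\ge0$. By (F2), the motion reaches its highest point and then the equator, with $\dot z<0$, by time $2\sqrt{2/\gamma}$. The reversed descent shows that the pair $(\dot z^2,|L|)$ at this crossing is passable. Proposition~\ref{prop:pass} applies.

In every other case, $z(t_1)\le0$ for some $t_1\le\sqrt{2/\gamma}$. Let $t_2\le T^*$ be maximal with $z\le0$ on $[t_1,t_2]$. If $t_2-t_1>T_0$, the motion meets $\RRR\subset\NN$ by Proposition~\ref{prop:lower}. Otherwise $t_2\le T^*-\sqrt{2/\gamma}$ and $z(t_2)=0$. Near $t_2$ we have $\ddot z\le-\gamma/2$, so maximality forces $\dot z(t_2)>0$. By (F2) this ascent is completed by time $T^*$. Its pair is passable, and Proposition~\ref{prop:pass} applies again.

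To join $x$ to $y$, steer $x$ to $x_*$ and then follow, in reversed time, a motion from $\hat y$ to $x_*$. Between the two, adjust $(X,\dot X)$ by Proposition~\ref{prop:terminal}(iii). Finally, by time reversal, $y$ is reachable from $x_*$ if, and only if, $\hat y\in\NN$.
\end{proof}

\subsection{Existence of Barrier End Points}

Let $\Gamma(x)\triangleq k-z+\max_{u\in U}u\cdot q$. In the notation of \cite{EL},
\[
G=\{\Gamma\ge0\},\qquad G_0=\{\Gamma=0\},\qquad G_-=\{\Gamma>0\},
\]
and the barrier is $\partial\AAA\cap G_-$. By continuity, taut motions of positive duration stay in $G$. The general theory allows barrier trajectories that never meet $G_0$ \cite[Proposition 2]{EL}. Theorem~\ref{thm:main} excludes them.

\begin{proposition}\label{prop:end}
Assume (A2.1) to (A2.3). Every taut motion on $[0,\infty)$ that starts on the barrier meets $G_0$ by time $T^*$, and stays on the barrier before the first such contact.
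\end{proposition}

\begin{proof}
Let the motion $(\bar x,\bar u)$ stay in $G_-$ on $[0,t_1]$. Choose a measurable input $u^\circ$ for which the right-hand side of \eqref{eq:tension}, evaluated along $\bar x$, is at least some $\delta>0$. For $x$ near $\bar x(t)$, use
\[
u=(1-\mu)\bar u(t)+\mu u^\circ(t),\qquad \mu=C|x-\bar x(t)|.
\]
The right-hand side of \eqref{eq:tension} is then at least $\mu\delta-C_1|x-\bar x(t)|$, where $C_1$ is a Lipschitz constant. This is nonnegative for $C=C_1/\delta$. The closed loop is Lipschitz in $x$ and admits $\bar x$ as a solution. All states near $\bar x(0)$ thus have taut motions on $[0,t_1]$ ending near $\bar x(t_1)$.

If $t_1=T^*$, or if $\bar x(t_1)$ were interior to $\AAA$, then $\bar x(0)$ would be interior to $\AAA=\AAA_{T^*}$, a contradiction.
\end{proof}

\section{The Pendulum on a Cart with a Non-Rigid Cable}\label{sec:cart}

\subsection{Derivation of the Constrained System}

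A cart of mass $M$ and position $\xi\in\RR^2$ is driven by a horizontal force $f$ with $|f|\le F$. It carries a load of mass $m$ on a cable of length $l$. Writing the tension as $mg\tau$, Newton's law gives
\[
M\ddot\xi=f+mg\tau r,\qquad \ddot\xi+l\ddot r=-g\tau r,\qquad l\ddot z=-g-g\tau z.
\]
With the time unit $\sqrt{l/g}$, these are \eqref{eq:dyn}--\eqref{eq:X}, where $V$ is the horizontal plane and
\[
\rho=\frac mM,\qquad u_h=-\frac f{Mg},\qquad a=\frac F{Mg},\qquad U=D_a,\qquad X=-(1+\rho)\frac\xi l-\rho r.
\]
Theorem~\ref{thm:main} thus holds for all positive $M,m,F$, with the physical horizon $(2+\pi)\sqrt{2l/g}$.

\begin{remark}
Consider instead an aerial vehicle of mass $M$ carrying the load, with its thrust vector $f\in\RR^3$ as input. With the time unit $\sqrt{Ml/((M+m)g)}$ one obtains the same system, with $\rho=0$, $V=\RR^3$ and $u=(0,0,1)-f/((M+m)g)$. Theorem~\ref{thm:main} applies if the thrust set is compact, convex and axisymmetric, has the hovering thrust in its interior, and contains only thrusts with positive vertical component.
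\end{remark}

For the cart, \eqref{eq:dyn} gives $\dot k=2u_h\cdot\dot r-2\dot z-2\rho\tau s\dot s$. On an arc with constant $w$ and $v=0$, the quantity $\delta\triangleq(1+\rho s^2)\tau$ therefore satisfies
\begin{equation}\label{eq:delta}
\dot\delta=3(w\dot s-\dot z)-\frac{2\rho s\dot s}{1+\rho s^2}\,\delta.
\end{equation}
A nonnegative tension thus remains nonnegative as long as $w\dot s\ge\dot z$.

\subsection{Barrier End Points in Space}

\begin{proposition}
Let $U=D_a$. A motion as in Proposition~\ref{prop:end} first meets $G_0$ at a state with $\dot z=0$ and $k=z-as$.
\end{proposition}

\begin{proof}
Here $\Gamma=k-z+as$, which gives the second equality and $z>0$. If $s=0$, then $\dot z=0$. Otherwise, the inequality $0\le\delta=\Gamma-s(a-w)$ forces $w\to a$, $v\to0$ and $\tau\to0$ as $t$ tends to the contact time from either side, outside a null set. Hence $\Gamma(x(t))$ is differentiable at that time, with derivative $-3\dot z(1+az/s)$. It has a minimum there, so $\dot z=0$.
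\end{proof}

\subsection{The Planar System}

We now confine cart and load to a vertical plane, as in \cite{EL}. Thus $L=v=0$ and $|w|\le a$. In the rest of this section, all motions and sets refer to this planar system.

\subsubsection{Extremal Arcs}

Put $h\triangleq\dot z^2/2+z$. Then
\[
\dot h=\tau s\dot s,\qquad \dot E=w\dot s,\qquad E=\tfrac12(1+\rho s^2)k+(1+\rho)z,\qquad P=\frac{2E}{1+\rho}.
\]
This gives the following monotonicity property.
\begin{description}
\item[(M)] Along a taut arc on which $s$ decreases, $h$ and $E+as$ do not increase, and $E-as$ does not decrease.
\end{description}
Since $k=2(h-z)/s^2$, we have $E+as=Q(h,z)$, where
\[
Q(h,z)\triangleq\frac{h-z}{1-z^2}+z+\rho h+a\sqrt{1-z^2}.
\]
The function $Q$ increases with $h$, and $Q(1,\cdot)$ extends continuously to $z=1$. On the equator $E=(1+\rho)h$. On a \emph{free-fall arc}, where $\tau=0$, the value of $h$ is constant and
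\begin{equation}\label{eq:w0}
w=w_0(h,z)\triangleq\frac zs-\frac{2(h-z)}{s^3},\qquad dQ=(w_0+a)\,ds.
\end{equation}
The identity for $dQ$ at constant $h$ holds whether or not $|w_0|\le a$. Define
\begin{equation}\label{eq:energies}
e_-\triangleq a+\rho z_*,\qquad e_+\triangleq\max_{0\le z\le1}Q(1,z)-a,\qquad
\Phi(e)\triangleq a+\min_{-1<z\le0}Q\Big(\frac e{1+\rho},z\Big).
\end{equation}
For $h\ge0\ge z$ we have $Q(h,z)\ge(1+\rho)h$. For $z\in[0,1]$ we have $Q(1,z)\le3/2+\rho+a$. Together with the values at $z=0$, these give, for $e>0$,
\begin{equation}\label{eq:bounds}
e+a\le\Phi(e)\le e+2a,\qquad 1+\rho\le e_+\le\tfrac32+\rho.
\end{equation}

A planar ascent ends either at a \emph{stop}, where $k=0$, or at the \emph{top} $z=1$.

\begin{proposition}\label{prop:arcs}
Let $e>0$.
\begin{enumerate}
\item[(i)] A taut ascent from the equator with energy $e$ can end at a stop if, and only if, $e\le e_-$.
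\item[(ii)] It can end at the top if, and only if, $e\ge e_+$.
\item[(iii)] If $e\le e'\le\Phi(e)$, some taut motion enters the lower half circle with energy $e$ and leaves it with energy $e'$. The same holds with $e$ and $e'$ exchanged.
\end{enumerate}
\end{proposition}

\begin{proof}
(i) A stop lies in $G$, so it satisfies $z\le as$, that is $z\le z_*$. By (M), $e-a\le(1+\rho)z-as\le\rho z_*$. The converse is the construction of Proposition~\ref{prop:pass}(i) with $L=0$, since $e_-=(1+\rho)p_-/2$.

(ii) At the top $h=1$. By (M), $h\ge1$ throughout the ascent, so $e+a\ge Q(h,z)\ge Q(1,z)$ at every height. Hence $e\ge e_+$.

For the converse we construct a descent. Leave the top along the free-fall arc $z=1-t^2/2$, $s=t\sqrt{1-t^2/4}$. With $\sigma=\sqrt{(1-z)/(1+z)}\in[0,1]$, the required input is
\begin{equation}\label{eq:sigma}
w_0(1,z)=-\tfrac12\sigma(3+\sigma^2).
\end{equation}
It decreases from $0$ to $-2$. If $a\ge2$, follow this arc to the equator. If $a<2$, switch to $w=-a$ when $w_0=-a$. At the switch $s/z=2\sigma/(1-\sigma^2)>a$, and $s/z$ increases during the descent. Hence $w\dot s-\dot z=|\dot z|(1-az/s)\ge0$. By \eqref{eq:delta} and (F2), the motion remains taut and descends to the equator.

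By \eqref{eq:w0}, the free-fall arc ends at a maximiser of $Q(1,\cdot)$ on $[0,1]$. Afterwards $E+as$ is constant. The final energy is therefore $e_+$, and time reversal gives the required ascent. For $e>e_+$, use the same $w$ as a function of height. Then $E$ is larger by $e-e_+$ at every height, so $k$ and $\tau$ are larger too.

(iii) Put $h=e/(1+\rho)$. As $z$ decreases from $0$ to $-1$, the input $w_0(h,z)$ decreases from $-2h$ to $-\infty$. Follow the free-fall arc until $w_0\le-a$, which may hold at once, and then apply $w=-a$. Since $\dot s<0$ and $\dot z<0$, the motion remains taut by \eqref{eq:delta}. Its energy increases, so it reaches the bottom. By \eqref{eq:w0}, its energy there is $\min_zQ(h,z)$. Ascending with $w=a$ is taut and adds $a$, so the exit energy is $\Phi(e)$.

Repeat the construction with $a$ replaced by $a'\in[0,a]$. The exit energy depends continuously on $a'$ and equals $e$ for $a'=0$. This gives all intermediate values. Time reversal gives the last statement.
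\end{proof}

\subsubsection{The Force Threshold}

\begin{theorem}\label{thm:plane}
Consider the planar system with $\rho\ge0$ and $a>0$. Then $\AAA=\AAA_{T^*}$ for $T^*=(2+\pi)\sqrt2$. There is a number $a^*(\rho)\in(0,\infty)$ such that the following are equivalent:
\begin{enumerate}
\item[(a)] $\AAA=\NN$;
\item[(b)] some taut motion leads from rest to the top;
\item[(c)] $\Phi(e_-)\ge e_+$, with the notation \eqref{eq:energies};
\item[(d)] $a\ge a^*(\rho)$.
\end{enumerate}
For $\rho\le31$, $a^*(\rho)$ is the unique solution $a\in(0,\sqrt3)$ of
\begin{equation}\label{eq:threshold}
4a=\tfrac32(1+\sigma^2)+\rho\left(1-\frac a{\sqrt{1+a^2}}\right),\qquad a=\tfrac12\sigma(3+\sigma^2).
\end{equation}
As $\rho\to\infty$, $a^*(\rho)\sim(\rho/4)^{1/3}$.
\end{theorem}

\begin{proof}
\emph{The horizon.} By the case analysis in the proof of Theorem~\ref{thm:main}, a taut motion of duration $T^*$ meets $\mathcal B$, or contains a complete ascent from the equator, or contains the reverse of one. The manoeuvres in the proof of Proposition~\ref{prop:lower}(i) are planar. By Proposition~\ref{prop:arcs}, every state of $\AAA_{T^*}$ can thus be steered to $\{P<0\}$ or to an equatorial state with energy in
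\[
J\triangleq(0,e_-]\cup[e_+,\infty).
\]
The former states are recoverable, as the proof of Proposition~\ref{prop:terminal}(i) works in the plane. The latter are admissible: one repeats an ascent, its mirror image and a free passage through the lower half circle. Hence $\AAA_{T^*}=\AAA$.

\emph{(a) implies (b).} For $e\ge e_+$, the periodic motion just described can be chosen to pass through the top. Bring that state to rest and reverse time.

\emph{(b) implies (c).} Consider the last stop before the first arrival at the top, and let $z_1$ be its height. The sense of rotation is constant between these two events. By Proposition~\ref{prop:arcs}(ii), it suffices to show that the final ascent crosses the equator with energy at most $\Phi(e_-)$.

If the load rises directly from the stop, then $z_1<0$ by (F2). Its energy at the equator is then less than $a\le\Phi(e_-)$.

Otherwise it first descends to the bottom, where its energy is $E_b$. Put $h_-=e_-/(1+\rho)$. At height $\min(z_1,0)$ on this descent we have $h\le h_-$. This follows from Proposition~\ref{prop:arcs}(i) in reversed time if $z_1>0$, and from $h=z_1$ if $z_1\le0$. By (M), $E_b\le Q(h_-,z)$ for $-1<z\le\min(z_1,0)$. For $z_1<z\le0$ we also have
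\[
E_b\le Q(z_1,z_1)\le Q(z,z)\le Q(h_-,z),
\]
because $Q(z,z)=(1+\rho)z+as$ increases on $(-1,0]$. The energy at the next equator crossing is therefore at most $E_b+a\le\Phi(e_-)$.

\emph{(c) implies (a).} We must recover the equatorial states with energy in $J$. An upper excursion can be performed without changing this energy. By Proposition~\ref{prop:arcs}(iii) and \eqref{eq:bounds}, a lower passage can reduce it by any amount up to $a$, provided it stays positive. If $e_+>e_-$, condition (c) allows a single passage from $e_+$ to $e_-$. We can thus reach a descending crossing with $e<a$ through finitely many energies of $J$. Now apply $w=a$. This is taut, and $E=e-a+as$. While $E\ge0$ the speed is bounded away from zero, so the descent continues until $E<0$. Then $P<0$.

\emph{The threshold.} The function $\Psi(a)=\Phi(e_-)-e_+$ is continuous. By \eqref{eq:bounds}, it is negative for small $a$ and positive for large $a$. Property (b) persists when $a$ increases. Hence $\{\Psi\ge0\}=[a^*,\infty)$ for some $a^*\in(0,\infty)$.

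If $a\le\sqrt3$, then $z_*\ge a/2$, so $2h_-\ge a$. The minimum defining $\Phi(e_-)$ is then attained at $z=0$, and $\Phi(e_-)=e_-+2a$. By \eqref{eq:sigma}, the maximum defining $e_+$ is attained where $a=\sigma(3+\sigma^2)/2$. There $1/(1+z)=(1+\sigma^2)/2$ and $z+as=1+\sigma^2$. Therefore
\[
\Psi=4a-\tfrac32(1+\sigma^2)-\rho(1-z_*).
\]
This is strictly increasing in $\sigma$. At $a=\sqrt3$ we have $\sigma<0.91$, which gives $\Psi>0$ for $\rho\le31$. This proves \eqref{eq:threshold}.

Finally let $a=c\rho^{1/3}$, with $c>0$ fixed and $\rho\to\infty$. Eventually $a\ge2$, so $e_+=1+\rho$. Also $h_-\to1$. The quantity $\min_zQ(h_-,z)-\rho h_-$ is nonnegative, and the choice $s=a^{-1/3}$ shows that it is $O(a^{2/3})$. Since $\rho h_-=e_--h_-$,
\[
\Psi=2a-\rho(1-z_*)+O(a^{2/3})=\rho^{1/3}\Big(2c-\frac1{2c^2}+o(1)\Big).
\]
The leading coefficient changes sign at $c^3=1/4$.
\end{proof}

\section{Discussion}\label{sec:disc}

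\emph{Dependence on the masses.} The planar threshold force is $F^*=Mg\,a^*(m/M)$. Equation \eqref{eq:threshold} gives $a^*(0)\approx0.4006$, $a^*(0.2)\approx0.435$ and $a^*(1)\approx0.551$. The two examples of \cite{EL} have $(\rho,a)=(0.2,0.2)$ and $(1,1)$, and lie on opposite sides of the threshold. For a given cart and a heavy load, $F^*$ grows only like $m^{1/3}$.

\emph{Connectedness does not imply recoverability.} At $a=a^*$ we have $\Phi(\Phi(e_-))\ge e_++a$. For $a$ slightly below $a^*$, continuity gives
\[
\Phi(e_-)<e_+\le\Phi(\Phi(e_-)).
\]
A load descending through the equator with energy $\Phi(e_-)$ can then be steered either to energy $e_-$, and so to rest, or to a loop with energy $e_+$. Every admissible state can be steered to rest or to such a loop. The planar admissible set is therefore path connected, although its loops cannot be stopped without slack.

\emph{The role of the third dimension.} In the plane, the gap between $e_-$ and $e_+$ must be crossed in a single passage below the equator. In space, the feedback \eqref{eq:spin} accumulates angular momentum over as many swings as needed, and Proposition~\ref{prop:comp} keeps each of them feasible. Once $L^2\ge1/2$, the speed suffices for positive tension at every height. Thus any $F>0$ connects rest and planar loops in both directions, through motions that may leave the plane.

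\emph{Leaving the plane also enlarges the safe set.} Take a state on the ascending free-fall arc $h=1$, so near the top that $z>z_*$ and $|w_0|<a$. A slightly slower planar state has $h<1$. It can neither stop nor reach the top, so it is not admissible in the plane.

In space, keep $\tau=0$ and apply a small $v>0$ up to a fixed, slightly greater height. For $h=1$ this produces the same $\dot z$ as on the planar arc and a strictly larger $k$. For $h$ slightly below $1$, it produces a smaller $\dot z$ and still a larger $k$. By Proposition~\ref{prop:comp} the ascent can be completed. By \eqref{eq:delta}, the descent with $w=a$ and $v=0$ is then taut down to the equator. Its reverse shows that the pair at that crossing is passable, so the state is admissible. The planar admissible set is thus strictly smaller than the planar slice of the spatial one.

\emph{Predictive control.} A controller that enforces tautness over a horizon $T^*+t_s$, and applies its input for a time $t_s$, arrives in $\AAA_{T^*}=\AAA$. Its next problem is therefore feasible, without any terminal constraint. For the cart, in the plane or in space, $T^*$ corresponds to less than $1.16$ periods of a small-amplitude simple pendulum of length $l$.

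\section{Concluding Remarks and Future Research}\label{sec:concl}

For spatial cable systems satisfying (A2.1) to (A2.3), potential safety over a fixed finite horizon is equivalent to recoverability. For the planar cart, it is equivalent to recoverability exactly when $F\ge F^*$.

We have not obtained the spatial barrier in closed form, and we do not claim that the horizon $(2+\pi)\sqrt2$ is optimal. The recovery manoeuvres may be slow and may need a large workspace. Minimum-time transfers and bounded tracks are natural next problems. Axisymmetry is used in both the mirror construction and the comparison principle. We do not know whether Theorem~\ref{thm:main} holds for a rectangular force set, or for several cables in series.

\appendix
\section{Long Motions in the Lower Hemisphere}\label{app}

We prove Proposition~\ref{prop:lower}(iii) under (A2.1) to (A2.3). Let $\alpha(x,u)\triangleq u_z-1-z\tau$ be the vertical acceleration, with $\tau$ given by \eqref{eq:tension} regardless of its sign. It is affine in $u$ and does not depend on $v$.

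\begin{lemma}\label{lem:cone}
If $z\le0$, $\dot z=0$ and $\alpha(x,\bar u)\le0$ for some $\bar u\in U$, then $x\in\RRR$.
\end{lemma}

\begin{proof}
If $z=0$, then $P=0$ and Proposition~\ref{prop:lower}(i) applies. If $z<0$ and $\alpha(x,0)\le0$, use (F3). Assume therefore that $z<0$ and $\alpha(x,0)>0$. Then $z>-1$, because at the bottom $\alpha=k$ does not depend on $u$.

Averaging $\bar u$ with its reflection, we may assume that its components are $(\bar w,0,\bar u_z)$. Below, $\bar u$ denotes the input with these constant radial, azimuthal and vertical components. There is $\lambda_0\in(0,1]$ with $\alpha(x,\lambda_0\bar u)=0$.

\emph{Case $\lambda_0<1$.} At the given height, and with $\dot z=0$, we can write
\[
\alpha(\cdot,\lambda\bar u)=\alpha_0(L^2)-\lambda\beta.
\]
Here $\beta>0$, the function $\alpha_0$ is affine and increasing, and $\alpha_0(0)=-1+z^2/(1+\rho s^2)<0$. Apply $\lambda\bar u$, with $\lambda=\alpha_0(L^2)/\beta$, together with the azimuthal input $v=-(1-\lambda_0)a\operatorname{sgn}L$. The height stays constant and $|L|$ decreases at a constant rate. Thus $\lambda$ decreases from $\lambda_0$ to $0$ in finite time. The input lies in $U$ by convexity, and $\tau=(1-\lambda\bar u_z)/|z|\ge\gamma$. At the end, (F3) gives $P<0$.

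\emph{Case $\lambda_0=1$.} Under $\lambda\bar u$, with constant $\lambda\in[0,1]$, the motion conserves $L$ and
\[
\frac12\Big(1+\frac{(1+\rho)s^2}{z^2}\Big)\dot s^2+W_\lambda(s),\qquad
W_\lambda(s)=\frac{L^2}{2s^2}-(1+\rho)(1-\lambda\bar u_z)\sqrt{1-s^2}-\lambda\bar ws.
\]
We have $W_\lambda''>0$ on $(0,1)$, and the initial value of $s$ minimises $W_1$. For $\lambda<1$ close to $1$, the variable $s$ therefore performs a small oscillation, with $\tau$ close to $(1-\bar u_z)/|z|>0$. The load first rises, since $\alpha(x,\lambda\bar u)>0$. At the next turning point $x'$ we have $\dot z=0$ and $\alpha(x',\lambda\bar u)<0$. By continuity and axisymmetry, $\alpha(x',0)>0$. The first case applies to $x'$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:lower}(iii)]
Suppose that there are taut motions on $[0,T_j]$, with $T_j\to\infty$, that stay in $\{z\le0\}$ and avoid $\RRR$. The function
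\[
z(t)-8(t-T_j/2)^2/T_j^2
\]
is at most $-2$ at both ends and at least $-1$ at the midpoint. It thus attains its maximum at an interior time. The state $x_j$ at that time satisfies
\[
|\dot z|\le\frac8{T_j},\qquad \min_{u\in U}\alpha(x_j,u)\le\frac{16}{T_j^2}.
\]
Indeed, if the second inequality failed, the function would be strictly convex near its maximum.

By Proposition~\ref{prop:terminal}(ii), $L^2<1/2$ at $x_j$, so $s^2k$ is bounded by \eqref{eq:id}. The inequality for $\alpha$ bounds $|z|k$. Since $s^2+|z|\ge1$, the values of $k$ are bounded. A subsequence of $(x_j)$ therefore converges, and its limit satisfies the hypotheses of Lemma~\ref{lem:cone}. This limit lies in the open set $\RRR$, which contradicts $x_j\notin\RRR$.
\end{proof}

\end{document}
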